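# The Minimax Bandit Regret of Learning an AoI Sampling Threshold under Monotone Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single source monitoring problem of Tripathi and Modiano. In each of $T$ epochs of $M$ time-slots, a scheduler picks a sampling threshold and observes only the resulting average cost. Standard bandit algorithms give regret of order $\sqrt{MT}$. We determine the minimax regret up to a factor $\log^2(MT)$ when the costs of Age of Information (AoI) are nondecreasing, lie in $[0,1]$ and are chosen by an oblivious adversary. The result holds for every sufficiently large $M$, every $T$, and every known transmission cost $0<C\le\sqrt M/50$. For $C=1$, the regret has order $\sqrt T$ until $T=M^2$, order $T^{3/5}M^{-1/5}$ until $T=M^{13/4}$, and order $M^{1/8}\sqrt T$ afterwards. The lower bound comes from an explicit cost function with $\Omega(M^{1/4})$ optimal thresholds. The upper bound rests on the geometry of the remainders $M \bmod x$. The polynomial dependence on $M$ disappears if the scheduler may space its updates evenly.

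## 1 Introduction

A monitor that follows a remote source has to balance the cost of communication against the cost of stale information. Staleness is commonly measured by the Age of Information, the time since the newest received sample was taken [2]. When the cost of age is known and nondecreasing, it is optimal to transmit whenever the age reaches a threshold [3].

Tripathi and Modiano [1] introduced an online version in which the cost function is unknown and changes from epoch to epoch. They treat the $M$ thresholds as the arms of a bandit, obtain regret $2\sqrt{TM\log M}$ from EXP3, and point to the lower bound $\Omega(\sqrt{MT})$ of [4]. The logarithm can be removed [5]. That lower bound is valid for arbitrary cost vectors, which their formulation allows. It says nothing about the cost vectors that monotone functions of age produce.

Later work considers unknown or drifting channels [6, 7], the tuning of an update rate in a queue [8], and the learning of replacement intervals under a fixed lifetime distribution [9]. We know of no work that improves on $\sqrt{MT}$ for the threshold problem of [1]. This leads to our question: *how many of the $M$ thresholds does a scheduler really have to explore?*

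Up to logarithms, and in the range of parameters given in the abstract, the answer is

$$K=\min\Big\{M^{1/4},\ 1+\big(C^2T/M^2\big)^{1/5}\Big\}.\tag{1}$$

More precisely, the minimax regret is $\tilde\Theta(\min\{CT,\sqrt{KT}\})$. The exponent $1/4$ is arithmetic in origin. A threshold that does not divide $M$ leaves a short last cycle, and the length of this cycle varies irregularly with the threshold.

We build on several known ideas. Exploration at geometrically spaced points comes from bandit convex optimization [10, 11]. Those results assume a convex action set, which we do not have. We turn exploration into an algorithm using the information ratio [12] and exploration by optimization [13]. Our arithmetic lemmas adapt the tangent argument of Bambah and Chowla [14] and lattice counting in the tradition of Jarník [15]. The closest geometric work we know concerns convex hulls of points on modular hyperbolas [16] and of the integer points above $xy=M$. The latter hull has order $M^{1/3}\log M$ vertices [17]. Our bounds concern different hulls, formed by quotients and remainders.

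In Section 2 we set up the model and identify two forms of convexity in the epoch cost. In Section 3 we construct the hard instances. In Section 4 we give a matching algorithm and compare thresholds with evenly spaced updates.

## 2 Single Source Monitoring

### 2.1 Epochs and Regret

Write $[M]=\{1,\dots,M\}$, and let $\mathcal F$ be the set of nondecreasing functions $f:[M]\to[0,1]$. A slot with age $a$ costs $f(a)$, and a transmission costs a known amount $C>0$. As in [1], each epoch starts at age 1 and ends with a compulsory transmission. For a threshold $x\in[M]$, define

$$q(x)=\lceil M/x\rceil,\qquad p(x)=q(x)-1,\qquad r(x)=M-p(x)x\in[1,x].$$

The epoch then consists of $p(x)$ cycles of length $x$ and one cycle of length $r(x)$.

A cycle of length $y$ costs $H_f(y)=C+\sum_{a=1}^{y}f(a)$. We interpolate $H_f$ linearly on $[0,M]$, so that it is convex with $H_f(0)=C$. The epoch cost in Lemma 2 of [1], divided by $M$, is

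$$\ell_f(x)=\frac{p(x)H_f(x)+H_f(r(x))}{M}.\tag{2}$$

It is affine in $f$, and $\ell_f(x)-Cq(x)/M\in[0,1]$. For $C\le1$, the costs $\ell_f/2$ lie in $[0,1]$, which is the normalization of [1].

An adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. In epoch $k$ the scheduler picks $x_k$, possibly at random, and observes only $\ell_{f_k}(x_k)$. The minimax regret is

$$R^*=\inf_{\text{Alg}}\ \sup_{f_1,\dots,f_T}\Big\{\mathbb E\sum_{k=1}^T\ell_{f_k}(x_k)-\min_{x\in[M]}\sum_{k=1}^T\ell_{f_k}(x)\Big\}.$$

All implied constants below are absolute, and $M_0$ is a sufficiently large absolute constant.

### 2.2 Structure of the Epoch Cost

The cost (2) need not be convex in $x$. It is, however, controlled by a convex function of the number of transmissions, and it is exactly a convex function of the pair $(p,r)$. For $u\ge1$, let $\psi_f(u)=(u/M)H_f(M/u)$.

**Lemma 1.** *Let $f\in\mathcal F$.*

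*(a) The function $\psi_f$ is convex. For every threshold $x$, we have $M/x\le q(x)\le M/r(x)$ and $\psi_f(q(x))\le\ell_f(x)$. Moreover, $\ell_f(x)$ is a convex combination of $\psi_f(M/x)$ and $\psi_f(M/r(x))$.*

*(b) There is a convex function $\Phi_f$ on $[1,\infty)\times[0,\infty)$, nonincreasing in its second argument, with $\ell_f(x)=\Phi_f(p(x),r(x))$ for all $x<M$. For $\kappa\in[0,1]$ it satisfies*

$$\Phi_f\big(p+\kappa,(1-\kappa)r\big)\le\Phi_f(p,r)+\kappa C/M.\tag{3}$$

*Proof.* See Appendix A. ∎

Let $S=\{x<M: x=\lceil M/q(x)\rceil\}$. This set consists of the smallest threshold for each attained value $q\ge2$. Among thresholds with the same $q$, the smallest has the largest $r$, so by part (b) it is the cheapest. Since $|S|=O(\sqrt M)$, discarding the others already gives regret $O(M^{1/4}\sqrt T)$ for $C\le1$. We will see that this is still not the right exponent.

## 3 A Lower Bound

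We first construct a cost function with many optimal thresholds. Put $m=\sqrt M$ and $n=\lceil 2m\rceil$. Let $y_-\le y_+$ be the roots of $y(n-y)=M$, and set

$$x_0=\lfloor y_+\rfloor+1,\qquad p_0=n-x_0,\qquad d=\lfloor M^{1/4}/10\rfloor.$$

Define

$$H(y)=\begin{cases}C,&0\le y\le x_0,\\[2pt] \dfrac{Cp_0}{n-y},&x_0\le y\le0.9n,\end{cases}\tag{4}$$

and continue $H$ along its tangent for $y>0.9n$.

**Lemma 2.** *Let $M\ge M_0$ and $0<C\le\sqrt M/50$. Then $f(a)=H(a)-H(a-1)$ is nondecreasing with values in $[0,1/2]$, and each of $x_0,\dots,x_0+d$ minimizes $\ell_f$.*

*Proof.* The function $H$ is convex and nondecreasing. Since $p_0\le n/2$, its slope is at most $100Cp_0/n^2\le25C/m\le1/2$.

We have $y_+-y_-\le2\sqrt{m+1/4}\le3\sqrt m$, so $x_0$ and $p_0$ are both $m+O(\sqrt m)$. For an integer $x\ge x_0$,

$$M-x(n-x)=(x-y_+)(x-y_-)>0,$$

and hence $p(x)\ge n-x$. If also $x\le x_0+d$, this product is at most $(d+1)(d+1+3\sqrt m)<x_0$. In that case $p(x)=n-x$ and $r(x)<x_0$, so $M\ell_f(x)=Cp_0+C$.

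It remains to check that no threshold does better. We always have $H(r(x))\ge C$.

- If $x\le x_0$, then $p(x)\ge p_0$. If $x_0\le x\le0.9n$, then $p(x)\ge n-x$. In both cases $p(x)H(x)\ge Cp_0$.
- For $y\ge0.9n$ the ratio $H(y)/y$ is increasing, so it is at least $Cp_0/(0.09n^2)\ge2Cp_0/M$. If $0.9n<x<M$, then $p(x)x\ge M/2$, and again $p(x)H(x)\ge Cp_0$.
- Finally, $M\ell_f(M)=H(M)\ge2Cp_0\ge Cp_0+C$. ∎

The function $H$ is strictly convex across the tied thresholds. We can therefore lower it on any one small block while keeping $f$ monotone, and the scheduler has to search for that block.

**Theorem 1.** *For $M\ge M_0$, $T\ge1$ and $0<C\le\sqrt M/50$,*

$$R^*=\Omega\big(\min\{CT,\sqrt{KT}\}\big).$$

*Proof.* See Appendix B. ∎

The hard instances are stationary. Each consists of one fixed cost function plus an i.i.d. offset that does not depend on the age.

## 4 A Matching Algorithm

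### 4.1 Witness Sets

Suppose the scheduler believes that the cost function is $\bar f$. It needs a short list of thresholds that would expose any substantially better option.

We call $E\subseteq[M]$ an *$\epsilon$-witness set* for $\bar f$ if the following holds. Whenever $f\in\mathcal F$ and $x\in[M]$ satisfy $\ell_f(x)\le\min\ell_{\bar f}-\epsilon$, some $z\in E$ satisfies

$$|\ell_f(z)-\ell_{\bar f}(z)|\ge\tfrac18\big(\ell_{\bar f}(z)-\ell_f(x)\big).\tag{5}$$

We call such a $z$ a *witness* for $(f,x)$.

Our algorithm is a version of exploration by optimization [13]. Let $P_f(1|z)=\ell_f(z)-Cq(z)/M$ and $P_f(0|z)=1-P_f(1|z)$. A *plan* $(\pi,y)$ consists of a positive distribution $\pi$ on $[M]$ and positive vectors $y_{z,b}\in\mathbb R^M$ with coordinate sum $\pi(z)$, one for each $z\in[M]$ and $b\in\{0,1\}$. Given a positive distribution $w$ and $\eta>0$, define

$$\Lambda_w(\pi,y;f,x)=\sum_z\pi(z)\ell_f(z)-\ell_f(x)+\frac1\eta\sum_{z,b}P_f(b|z)\,\pi(z)\ln\frac{\pi(z)w(x)}{y_{z,b}(x)}.$$

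**Algorithm 1** (parameters $\epsilon$ and $N$). Set $\eta=\sqrt{\ln M/(9NT)}$ and let $w_1$ be uniform. In epoch $k$:

1. Find a plan with $\Lambda_{w_k}(\pi,y;f,x)\le\epsilon+9\eta N$ for all $f\in\mathcal F$ and $x\in[M]$.
2. Play $x_k\sim\pi$, observe the cost, and draw a bit $b\sim P_{f_k}(\cdot|x_k)$.
3. Set $w_{k+1}=y_{x_k,b}/\pi(x_k)$.

The function $\Lambda_w$ is convex in the plan and affine in $f$. Also, $\mathcal F$ is the convex hull of its $M+1$ zero-one step functions. Step 1 is therefore a convex feasibility problem with $O(M^2)$ variables and constraints.

**Lemma 3.** *Suppose every $\bar f\in\mathcal F$ has an $\epsilon$-witness set of size at most $N$. Then Step 1 is always feasible, and Algorithm 1 has regret at most $\epsilon T+6\sqrt{NT\ln M}$.*

*Proof.* See Appendix C. ∎

### 4.2 Quotients and Remainders

We need two arithmetic facts. Both concern thresholds that make between $Q$ and $2Q$ transmissions, where $2\le Q\le M$. Set

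$$W=1000\big(Q^{3/4}+Q^{5/2}/M\big).$$

The first fact supplies thresholds whose last cycle is nearly complete.

**Lemma 4.** *Every closed interval of length $W$ inside $[Q,2Q]\cap[1,M]$ contains both $M/z$ and $M/r(z)$ for some threshold $z$.*

*Proof.* See Appendix D. ∎

By Lemma 1(a), such a threshold probes $\psi_f$ to within distance $W$. At larger distances the problem behaves like convex optimization in one dimension. The second fact handles smaller distances.

**Lemma 5.** *Let $x_1,\dots,x_n\in S$ satisfy $q(x_i)\in[Q,2Q]$ and $p(x_1)<\dots<p(x_n)\le p(x_1)+8W$. If the polygonal line through the points $(p(x_i),r(x_i))$ has strictly increasing slopes, then $n=O(M^{1/4})$.*

*Proof.* See Appendix E. ∎

**Lemma 6.** *Let $M\ge2$, $0<C\le\sqrt M$, $\epsilon>0$ and $L=\log(M+M/\epsilon)$. Every $\bar f\in\mathcal F$ has an $\epsilon$-witness set of size*

$$O\Big(L^3\min\Big\{M^{1/4},\ 1+\sqrt{C/(M\epsilon)}\Big\}\Big).$$

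*Proof.* See Appendix F. ∎

### 4.3 Minimax Regret

**Theorem 2.** *For $M\ge2$, $T\ge1$ and $0<C\le\sqrt M$,*

$$R^*=O\big(\min\{CT,\ \sqrt{KT}\log^2(MT)\}\big).$$

*Proof.* Always playing $x=1$ has regret at most $CT$, because $\ell_f(1)=f(1)+C$ and every threshold costs at least $f(1)$.

For the other bound, take $\epsilon=\sqrt{K/T}$. If $K<M^{1/4}$, then $C^2T/M^2\le K^5$, which gives $\sqrt{C/(M\epsilon)}\le K$. So whichever term attains the minimum in (1), Lemma 6 allows $N=O(K\log^3(MT))$. Now apply Lemma 3. ∎

Theorems 1 and 2 give the following three regimes.

**Corollary 1.** *Let $C=1$ and $M\ge M_0$. Up to a factor $O(\log^2(MT))$, the minimax regret is*

$$\begin{cases}\sqrt T,&T\le M^2,\\ T^{3/5}M^{-1/5},&M^2\le T\le M^{13/4},\\ M^{1/8}\sqrt T,&T\ge M^{13/4}.\end{cases}$$

### 4.4 Evenly Spaced Updates

Theorem 1 applies to every scheduler that plays thresholds. Suppose instead that the scheduler picks $q\in[M]$ and splits the epoch into $q$ cycles whose lengths differ by at most one. Its cost is then exactly $\psi_f(q)$. By Jensen's inequality, no schedule with $q$ cycles costs less. The problem becomes a one-dimensional convex bandit, and the rate known from [10] carries over. We include a short proof for our discrete setting.

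**Corollary 2.** *For costs in $\mathcal F$ and bandit feedback, evenly spaced updates achieve regret $O(\sqrt T\log M)$ against the best fixed schedule, and hence against the best fixed threshold.*

*Proof.* The proof of Lemma 3 applies with $\psi_f$ in place of $\ell_f$ and $P_f(1|z)=\psi_f(z)-Cz/M$. Let $\bar q$ minimize $\psi_{\bar f}$ on $[M]$. Let $E$ consist of $\bar q$ and the points $\bar q\pm2^j$, $j\ge0$, that lie in $[M]$.

Take $(f,x)$ with $\psi_f(x)<\psi_{\bar f}(\bar q)$, and put $G=\psi_{\bar f}-\psi_f(x)$. Choose $z\in E$ between $\bar q$ and $x$, at least halfway to $x$. If neither $z$ nor $\bar q$ were a witness, convexity would give

$$\tfrac78G(z)<\psi_f(z)-\psi_f(x)\le\tfrac12\cdot\tfrac98G(\bar q)\le\tfrac9{16}G(z),$$

which is impossible. Apply Lemma 3 with $N=O(\log M)$ and $\epsilon=1/T$. ∎

## 5 Conclusion

For bounded nondecreasing AoI costs, large $M$ and $C\le\sqrt M/50$, we have determined the minimax bandit regret of threshold selection up to logarithms. At long horizons, the factor $M^{1/2}$ in [1] can be reduced to $M^{1/8}$, and this exponent is optimal. The remaining polynomial factor is caused by the short last cycle, and even spacing removes it.

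It remains to find the exact logarithmic factors, and to treat larger transmission costs and unreliable channels.

## A Proof of Lemma 1

We drop the subscript $f$.

(a) The function $\psi$ is a perspective of the convex function $H$, so it is convex. The mean cycle length $M/q(x)$ lies between $r(x)$ and $x$, and Jensen's inequality gives $\psi(q(x))\le\ell(x)$. With $r=r(x)$, equation (2) can be rewritten as

$$\ell(x)=(1-r/M)\,\psi(M/x)+(r/M)\,\psi(M/r).$$

(b) For $p\ge1$ and $0\le s\le M$, let

$$\Phi_0(p,s)=\frac1M\Big(pH\Big(\frac{M-s}{p}\Big)+H(s)\Big).$$

This is jointly convex, again by the perspective construction. Jensen's inequality gives $\Phi_0(p,s)\ge\psi(p+1)$, with equality at $s=M/(p+1)$. Hence $\Phi_0(p,\cdot)$ is nonincreasing on $[0,M/(p+1)]$.

Define $\Phi(p,r)=\min\{\Phi_0(p,s):0\le s\le\min(r,M)\}$. This function is convex and nonincreasing in $r$. It equals $\ell(x)$ at $(p(x),r(x))$, because $r(x)\le M/q(x)$. Finally,

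$$\Phi(p+1,0)=\psi(p+1)+C/M\le\Phi(p,r)+C/M.$$

Convexity along the segment from $(p,r)$ to $(p+1,0)$ gives (3). ∎

## B Proof of Theorem 1

We use a change of measure argument of the kind in [4].

### B.1 Adding noise

Let $\chi(t)=2\sin(2\pi t)$ on $[0,1/2]$, and let $\chi=0$ elsewhere. Then $\|\chi\|_2=1$ and $\|\chi'\|_2=2\pi$.

Given $f\in\mathcal F$ with values in $[0,1/2]$, *environment $f$* uses $f_k=f+\xi_k$, where the $\xi_k$ are i.i.d. with density $\chi^2$. Then $f_k\in\mathcal F$ and $\ell_{f_k}=\ell_f+\xi_k$. The regret is therefore $\sum_k(\ell_f(x_k)-\min\ell_f)$. It suffices to find, for each algorithm, an environment in which this has large expectation.

Suppose $\ell_f$ and $\ell_{f'}$ agree outside a set $B$ and differ by at most $\delta$ on $B$. Stop the interaction after $T$ epochs, or when the algorithm selects from $B$ for the $(s+1)$-st time, before it sees that cost. We claim that the two laws of the stopped history satisfy

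$$\mathrm{TV}\le2\pi\delta\sqrt s.\tag{6}$$

To see this, condition on the algorithm's random seed. Let $\gamma$ be the smallest Hellinger affinity between the two laws of a single observation. A shift by $t$ has affinity $1-\frac12\|\chi-\chi(\cdot-t)\|_2^2\ge1-2\pi^2t^2$, so $\gamma\ge1-2\pi^2\delta^2$. Observations outside $B$ have affinity 1.

By backward induction on the epoch, the rest of the history has affinity at least $\gamma^{s'}$ whenever $s'$ further observations from $B$ are allowed. Hence $\mathrm{TV}\le\sqrt{2(1-\gamma^s)}\le\sqrt{2s(1-\gamma)}$, which gives (6).

### B.2 Long horizons

Take $H$ from (4) and an integer $J$ with $16\le J\le d/2$. For $j\in[J]$, put

$$b=\lfloor d/(2J)\rfloor,\qquad c_j=x_0+(2j-1)b,\qquad U_j=(c_j-b,\,c_j+b).$$

Obtain $H_j$ from $H$ by replacing it on $U_j$ with the maximum of its two tangents at the endpoints of $U_j$. At $x_0$ we use the right tangent. Then $H_j$ is convex, has slopes in $[0,1/2]$, and satisfies $H_j(0)=C$.

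On $(x_0,x_0+d)$ we have $H''=2Cp_0/(n-y)^3\in[C/M,4C/M]$. Taylor's theorem gives

$$0\le H-H_j\le2Cb^2/M,\qquad (H-H_j)(c_j)\ge Cb^2/(2M).$$

Let $B_j=\{x:x\in U_j\text{ or }r(x)\in U_j\}$ and $\delta_0=Cb^2/(4M^{3/2})$. For $x\in U_j$, both $p(x)$ and $q(x)$ lie in $[m/2,2m]$. So replacing $H$ by $H_j$ in (2) has three effects:

- it leaves all costs outside $B_j$ unchanged;
- it changes every cost by at most $16\delta_0$;
- it lowers the cost of $c_j$ by at least $\delta_0$.

Set $\delta=\min\{\delta_0,\sqrt{J/T}/1200\}$. Environment $0$ uses the increments of $H$, and environment $j$ uses those of $H+(\delta/\delta_0)(H_j-H)$. By Lemma 2, every threshold outside $B_j$ is suboptimal by at least $\delta$ in environment $j$.

Let $N_j$ count the plays in $B_j$. Each threshold lies in at most two of these sets, so $\mathbb E_0N_j\le2T/J$ for some $j$. Markov's inequality gives $\mathbb P_0(N_j\le8T/J)\ge3/4$. This event is determined by the history stopped with $s=\lfloor8T/J\rfloor$, so (6) yields

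$$\mathbb P_j(N_j\le8T/J)\ge\tfrac34-32\pi\delta\sqrt{8T/J}\ge\tfrac12.$$

Since $8T/J\le T/2$, the regret in environment $j$ is at least $\delta T/4$. Using $b\ge d/(4J)$, we obtain

$$R^*=\Omega\big(\min\{\sqrt{JT},\ CT/(MJ^2)\}\big).$$

Now suppose $C\sqrt T/M\ge1/128$. Then $K^{5/2}=O(C\sqrt T/M)$. Choose $J=\max\{16,\lfloor\min(K,d/2)\rfloor\}$, which is $\Theta(K)$. Both terms in the minimum are then $\Omega(\sqrt{KT})$.

### B.3 Short horizons

Suppose $C\sqrt T/M<1/128$, so that $K\le2$. Let $h=\lceil4C\rceil$ and $\epsilon=\min\{C/h,\ 1/(32\sqrt T)\}$. Then $\epsilon\ge4C/M$. Consider the two environments

$$f^\pm(a)=(C/h\pm\epsilon)\,\mathbf 1\{a>h\},$$

whose values lie in $[0,1/2]$.

With $t=\min\{1,q(x)h/M\}$, Lemma 1(a) gives $\ell_{f^\pm}(x)\ge C/h\pm\epsilon(1-t)$. On the other hand,

$$\ell_{f^+}(h)\le C/h+C/M,\qquad \ell_{f^-}(M)\le C/h-\epsilon+C/M.$$

So the suboptimality gaps of any threshold in the two environments add up to at least $\epsilon-2C/M\ge\epsilon/2$.

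The costs differ by at most $2\epsilon$, so (6) bounds the total variation distance by $4\pi\epsilon\sqrt T\le1/2$. The two regrets therefore add up to at least $\epsilon T/4$. Since $C/h\ge\min(C,1)/5$, this is $\Omega(\min\{CT,\sqrt T\})$. ∎

## C Proof of Lemma 3

Step 1 asks that finitely many convex functions be at most $v=\epsilon+9\eta N$. If this were impossible, the separating hyperplane theorem would give a convex combination of them that is at least $v$ on every plan. So we fix a distribution $\nu$ on pairs $(f,x)$, with $f$ a step function, and find a plan with $\mathbb E_\nu\Lambda_w<v$.

Let $\alpha$ be the law of $x$. Put $\bar f=\mathbb E_\nu f$ and $f^x=\mathbb E_\nu[f\mid x]$, all of which lie in $\mathcal F$. Let $E$ be a witness set for $\bar f$ of size at most $N$.

If $\ell_{f^x}(x)\le\min\ell_{\bar f}-\epsilon$, let $z(x)\in E$ be a witness for $(f^x,x)$. Otherwise let $z(x)$ minimize $\ell_{\bar f}$. Let $\pi$ be the law of $z(x)$, and define

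$$d_x(z)=|\ell_{f^x}(z)-\ell_{\bar f}(z)|,\qquad V=\sum_{z,x}\pi(z)\alpha(x)d_x(z)^2.$$

By (5) and two applications of Cauchy–Schwarz, the first two terms of $\Lambda_w$ average to

$$\sum_x\alpha(x)\big(\ell_{\bar f}(z(x))-\ell_{f^x}(x)\big)\le\epsilon+8\sum_{z\in E}\ \sum_{x:z(x)=z}\alpha(x)d_x(z)\le\epsilon+8\sqrt{NV}.$$

Let $y_{z,b}/\pi(z)$ be the posterior law of $x$ after seeing the bit $b\sim P_f(\cdot|z)$. Write $I_z$ for the mutual information between $x$ and this bit. The last term of $\Lambda_w$ averages to

$$-\frac1\eta\Big(\sum_z\pi(z)I_z+\mathrm{KL}(\alpha\|w)\Big)\le-\frac{2V}\eta,$$

by Pinsker's inequality. The total is at most $\epsilon+8\sqrt{NV}-2V/\eta\le\epsilon+8\eta N$. Mixing $\pi$ and the posteriors with a small enough multiple of the uniform distribution gives a positive plan with value below $v$. This proves feasibility.

For any fixed $x$, Steps 1–3 now give

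$$\mathbb E\big[\ell_{f_k}(x_k)-\ell_{f_k}(x)\big]\le v+\frac1\eta\,\mathbb E\ln\frac{w_{k+1}(x)}{w_k(x)}.$$

Summing over $k$ bounds the regret by $vT+\ln M/\eta=\epsilon T+6\sqrt{NT\ln M}$. ∎

## D Proof of Lemma 4

Let the interval be $[u,u+W]$. Put $A=1000$, $X=M/Q$, $\lambda=M/X^3$ and $\omega=W/Q$. Then

$$\omega=A\big(Q^{-1/4}+\sqrt\lambda\big)\le1,\qquad X\sqrt\lambda=\sqrt Q.$$

The interval $I=[M/(u+W/2),\,M/u]$ lies in $[X/2,X]\cap[1,M]$ and has length at least $\omega X/8$.

It suffices to find an integer $z\in I$ with $\lceil M/z\rceil-M/z\le\omega/8$. Indeed, this means $r(z)\ge(1-\omega/8)z$, and so

$$u\le M/z\le M/r(z)\le(1+\omega/4)\,M/z\le u+W.$$

Let $\phi(y)=M/y$, so that $2\lambda\le\phi''\le16\lambda$ on $I$. Over the left half of $I$, the derivative $\phi'$ increases by at least $\lambda\omega X/8$. With $s=\lceil8/(\lambda\omega X)\rceil$, some $y_0$ in that half therefore has $s\phi'(y_0)\in\mathbb Z$. Also,

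$$s\sqrt\lambda\le\sqrt\lambda+\frac8{\omega\sqrt Q}\le\frac\omega A+\frac{8\omega}{A^2}\le\frac{2\omega}A.$$

In particular, $1\le s\le\lambda^{-1/2}$.

Let $n=\lceil1/(s\sqrt\lambda)\rceil$ and $z_j=\lceil y_0\rceil+js$ for $0\le j\le n$. All these integers lie in $I$, because

$$z_n-y_0\le3\lambda^{-1/2}=3X/\sqrt Q\le\omega X/16.$$

The numbers $\theta_j=\phi(z_j)-js\phi'(y_0)$ are congruent to $M/z_j$ modulo 1. For $y\ge y_0$ in $I$, the difference $\phi'(y)-\phi'(y_0)$ lies between $2\lambda(y-y_0)$ and $16\lambda(y-y_0)$. Integrating gives

$$\theta_n-\theta_0\ge\lambda(ns)^2\ge1,\qquad 0<\theta_{j+1}-\theta_j\le48s\sqrt\lambda<\omega/8.$$

Take the last $j$ with $\theta_j\le\lceil\theta_0\rceil$. Then $j<n$ and $\theta_j>\lceil\theta_0\rceil-\omega/8$, so $z_j$ is the required integer. ∎

## E Proof of Lemma 5

Put $X=M/Q$ and $\omega=W/Q$, and write $p_i=p(x_i)$ and $r_i=r(x_i)$. Then $p_i\ge Q/2$ and $r_i\le x_i<M/p_i\le2X$. Define

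$$a_i=p_{i+1}-p_i,\qquad b_i=x_i-x_{i+1},\qquad e_i=r_{i+1}-r_i,\qquad\sigma_i=e_i/a_i.$$

The $a_i$ and $b_i$ are positive integers. We have $x_1-x_n\le M/p_1-M/(p_n+1)$, and the $r_i$ first decrease and then increase. Hence

$$\sum a_i\le\min(8W,Q),\qquad\sum b_i=O(\omega X),\qquad\sum|e_i|\le4X.\tag{7}$$

From $r_i=M-p_ix_i$ we get

$$e_i=p_ib_i-a_ix_{i+1},\qquad e_{i-1}=p_ib_{i-1}-a_{i-1}x_{i-1}.\tag{8}$$

**Case 1: $Q\le M^{1/3}$.** Here $n\le8W+1=O(M^{1/4})$.

**Case 2: $M^{1/3}<Q\le M^{3/5}$.** Here $\omega=O(M^{-1/12})$. For $1<i<n$, equation (8) gives

$$0<\sigma_i-\sigma_{i-1}=p_i\Big(\frac{b_i}{a_i}-\frac{b_{i-1}}{a_{i-1}}\Big)+b_{i-1}+b_i.$$

If the bracket is negative, it is at most $-1/(a_{i-1}a_i)$. This forces $a_{i-1}a_i(b_{i-1}+b_i)>Q/2$. Sum the cube roots of these products and apply Hölder's inequality with (7). The number of such indices is

$$O\big((W^2\omega X/Q)^{1/3}\big)=O(\omega M^{1/3})=O(M^{1/4}).$$

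At every other index, $\sigma_i-\sigma_{i-1}\ge b_i+1$. Since $x_i=\lceil M/(p_i+1)\rceil$, we have $b_i+1\ge\beta:=\max\{1,X/(4Q)\}$. So the slopes $\sigma_i$ at these indices are $\beta$-separated, while their absolute values sum to at most $4X$. Their number is therefore

$$O\big(1+\sqrt{X/\beta}\big)=O\big(\sqrt{\min(X,Q)}\big)=O(M^{1/4}).$$

**Case 3: $Q>M^{3/5}$.** Here $\omega=O(Q^{3/2}/M)$, so $\omega X^2=O(M/\sqrt Q)=O(M^{7/10})$. For $1<i<n$, define the integers

$$D_i=e_ib_{i-1}-e_{i-1}b_i,\qquad\Delta_i=e_ia_{i-1}-e_{i-1}a_i>0.$$

By (8),

$$p_iD_i=x_{i+1}\Delta_i+e_ia_{i-1}(b_{i-1}+b_i).\tag{9}$$

Divide the horizontal coordinate by $W$ and the vertical coordinate by $X$. The polygonal line then has total length $O(1)$ and turns through a total angle of at most $\pi$. The number $\Delta_i/(WX)$ is at most the product of the two edge lengths and the turning angle at vertex $i$. Hölder's inequality gives $\sum\Delta_i^{1/3}=O((WX)^{1/3})$.

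Now take cube roots in (9), and bound the second term using Hölder's inequality and (7). We obtain

$$\sum_i|D_i|^{1/3}=O\big((\omega X^2)^{1/3}\big)=O(M^{7/30}).$$

Thus only $O(M^{7/30})$ of the $D_i$ are nonzero. They cut the line into $O(M^{7/30})$ runs on which $e_i/b_i$ is constant.

Consider a run that starts at vertex $i$. The quantity $b_ir_j+e_ix_j$ is the same at all its vertices $j$. Substituting $r_j=M-p_jx_j$ and using (8), we find

$$x_j(b_ip_j-e_i)=x_i(b_ip_i-e_i)=a_ix_ix_{i+1}.$$

So all the $x_j$ in the run divide one positive integer that is at most $M^3$.

For each fixed $\gamma>0$, a positive integer $t$ has $O_\gamma(t^\gamma)$ divisors [18, Theorem 315]. Taking $\gamma=1/180$ shows that each run has $O(M^{1/60})$ vertices. Hence $n=O(M^{7/30+1/60})=O(M^{1/4})$. ∎

## F Proof of Lemma 6

Write $\bar\ell=\ell_{\bar f}$. We build $E$ from $\bar f$ and $\epsilon$ alone, and test it against an arbitrary pair $(f,x)$ with $\ell_f(x)\le\min\bar\ell-\epsilon$.

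If $x\in E$, then $x$ is its own witness. We put $M$ in $E$. Replacing any other $x$ by the member of $S$ with the same $q$ only strengthens (5), so we may assume $x\in S$.

Write $\ell=\ell_f$ and $G(z)=\bar\ell(z)-\ell(x)\ge\epsilon$. Any $z$ that is not a witness satisfies

$$\tfrac78G(z)<\ell(z)-\ell(x)<\tfrac98G(z).\tag{10}$$

### F.1 Thresholds far from the minimum

For each $Q\in\{2,4,8,\dots\}$ with $Q\le M$, let $u_Q$ minimize $\psi_{\bar f}$ on $J_Q=[Q,2Q]\cap[1,M]$. Consider the intervals

$$I_j=\big[u_Q+(2^j-1)W,\ u_Q+2^jW\big],\qquad j\ge0.$$

For each $I_j$ contained in $J_Q$, add to $E$ a threshold $z_j$ given by Lemma 4. Do the same for the mirror images of these intervals to the left of $u_Q$. This adds $O(\log^2M)$ thresholds in total.

Suppose $q(x)\in J_Q$ and $|q(x)-u_Q|\ge4W$. By symmetry, assume $2^jW\le q(x)-u_Q<2^{j+1}W$ for some $j\ge2$. Since $\psi_{\bar f}$ is nondecreasing on $J_Q$ to the right of $u_Q$, Lemma 1(a) gives $G(z_0)\le G(z_j)$.

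We have $q(z_0)\in I_0$. Every point of $I_j$ is thus a convex combination of $q(x)$ and $q(z_0)$ with weight at least $1/4$ on $q(x)$. If neither $z_0$ nor $z_j$ were a witness, Lemma 1(a) and (10) would give

$$\tfrac78G(z_j)<\ell(z_j)-\ell(x)\le\tfrac34\big(\ell(z_0)-\ell(x)\big)<\tfrac{27}{32}G(z_j).$$

This is a contradiction, so $E$ contains a witness.

### F.2 Thresholds of comparable cost

Call $B\subseteq S$ a *level group* if $\bar\ell-\min\bar\ell+\epsilon$ varies on $B$ by a factor of at most $5/4$. The function $G$ exceeds this quantity by a nonnegative constant, so it also varies by a factor of at most $5/4$. Since $0\le\bar\ell\le1+C$, any subset of $S$ splits into $O(L)$ level groups.

Fix a level group $B$. Write $P(z)=(p(z),r(z))$, and let $g_0$ be the lower convex envelope of the points $P(z)$ for $z\in B$. Set $\kappa=\min\{1/2,\ \epsilon M/(4C)\}$.

Suppose we select $n$ vertices of $g_0$, including both endpoints, whose linear interpolant $g$ satisfies

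$$g\le(1+\kappa/2)\,g_0.\tag{11}$$

We show that adding $O(n\log M)$ thresholds to $E$ provides a witness whenever $x\in B$.

Add the selected thresholds. For consecutive selected thresholds $v,v'$ with $p(v)<p(v')$, also add the member of $B$ with $p=p(v')-1$, if there is one.

Each remaining $z\in B$ between them has $p(v)+1\le p(z)\le p(v')-2$. The function $g$ is affine and positive on $[p(z)-\kappa,\ p(z)+2]$, so $g(p(z)-\kappa)\le(1+\kappa/2)\,g(p(z))$. Together with (11), this gives

$$(1-\kappa)\,g(p(z)-\kappa)\le(1-\kappa)(1+\kappa/2)^2\,r(z)\le r(z).$$

Put $\tilde v=(p(v)+\kappa,\ (1-\kappa)r(v))$, and define $\tilde v'$ likewise. The last inequality says that $P(z)$ lies on or above the segment from $\tilde v$ to $\tilde v'$. So we can write

$$P(z)=\alpha_z\tilde v+(1-\alpha_z)\tilde v'+(0,h_z),\qquad h_z\ge0,\quad\min(\alpha_z,1-\alpha_z)\ge\frac1{2M}.$$

Classify these $z$ by the pair $(\lfloor\log_2\alpha_z\rfloor,\ \lfloor\log_2(1-\alpha_z)\rfloor)$. One of the two entries equals $-1$, so there are $O(\log M)$ classes. From each class, add a member with the largest $h_z$.

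Let $x$ lie in a class with representative $z$. Then $2\alpha_z\ge\alpha_x$, $2(1-\alpha_z)\ge1-\alpha_x$ and $2h_z\ge h_x$. Hence $2P(z)-P(x)$ also lies on or above the segment from $\tilde v$ to $\tilde v'$. Lemma 1(b) and $\kappa C/M\le\epsilon/4$ now imply

$$\ell(z)\le\tfrac12\ell(x)+\tfrac12\big(\max\{\ell(v),\ell(v')\}+\epsilon/4\big).$$

If none of $z,v,v'$ were a witness, (10) would give

$$\tfrac78G(z)<\tfrac12\Big(\tfrac98\cdot\tfrac54+\tfrac14\Big)G(z)=\tfrac{53}{64}G(z).$$

This is again a contradiction.

### F.3 Counting the witnesses

*The first bound.* After F.1, it remains to treat the sets

$$\{x\in S:\ q(x)\in J_Q,\ |q(x)-u_Q|<4W\}.$$

There are $O(\log M)$ of these, and each splits into $O(L)$ level groups. In each group, select every vertex of $g_0$. Then (11) holds, and Lemma 5 gives $n=O(M^{1/4})$. By F.2, $|E|=O(L^3M^{1/4})$.

*The second bound.* Skip F.1 and split all of $S$ into $O(L)$ level groups. We show that (11) can be met in each group with $n=O(\kappa^{-1/2}\log M)$.

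Label every vertex of $g_0$ except the last by the slope $\sigma$ of the edge to its right. Select the last vertex, and the vertex with $\sigma=0$ if there is one. All other vertices have $1/M\le|\sigma|\le M$ and $1\le r\le M$.

For each sign of $\sigma$, both $|\sigma|$ and $r$ are monotone along the envelope. So these vertices form $O(\log M)$ runs of consecutive vertices. In each run $\sigma$ has one sign, $|\sigma|\in[s,2s]$ and $r\in[h,2h]$, for some $s$ and $h$. Such a run has width at most $h/s$.

Let $\theta=\sqrt{\kappa/2}$. Cut each run into $O(1/\theta)$ pieces of width at most $\theta h/s$, on which $\sigma$ varies by at most $\theta s$. Select the first and last vertex of each piece.

Within a piece, $g-g_0$ is at most the width times the variation of the slope. This is at most $\theta^2h\le(\kappa/2)g_0$. Between pieces, $g=g_0$. Thus (11) holds, and F.2 gives

$$|E|=O\big(L^3\kappa^{-1/2}\big)=O\Big(L^3\big(1+\sqrt{C/(M\epsilon)}\big)\Big).$$

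Taking the smaller of the two sets completes the proof. ∎
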